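# The Price of Omitting the Proximal Term: Complexity of Model Function Based Conditional Gradient and Gauss–Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model function based Conditional Gradient Method minimizes convex models of a non-smooth non-convex objective over a compact convex set, with no proximal term. We determine how many such minimizations are needed. Suppose convex growth functions $\omega_-$ and $\omega_+$ bound how far the models lie below and above the objective. With initial gap $R$, Armijo line search reaches a model-independent stationarity level $\varepsilon$ in about $R/\omega_-^*(\omega_+^*(\varepsilon))$ iterations, where $*$ denotes conjugation. We prove a matching lower bound for all methods that form affine combinations of model minimizers. It holds for convex objectives when $R$ is of order $\varepsilon$, and for non-convex objectives when $\omega_+(t)\ge16Rt^2$. The lower bound extends to exactly solved Gauss–Newton subproblems with a polyhedral outer function and a Lipschitz Jacobian. There the dimension-free complexity is $\Theta(\varepsilon^{-4})$, and $\Theta(\varepsilon^{-3})$ for convex objectives, whereas a proximal term gives $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1})$. The Armijo method itself can need order $\varepsilon^{-4}$ iterations on least squares problems in seven variables.

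## 1 Introduction

Many algorithms in non-smooth optimization replace the objective $f$ near a point $x$ by a convex *model function* $f_x$. A standard example is the Gauss–Newton model $f_x(y)=g(F(x)+DF(x)(y-x))$ of a composition $f=g\circ F$. Over a compact convex set $C$, there are two natural subproblems:

$$
\min_{y\in C} f_x(y)\qquad\text{and}\qquad \min_{y\in C} f_x(y)+\frac1{2\tau}\|y-x\|^2 .
$$

The first underlies the Conditional Gradient and Gauss–Newton methods. The second underlies the proximal gradient and Levenberg–Marquardt methods.

Malitsky and Ochs [18] proved that the first subproblem, followed by an Armijo line search, produces stationary limit points whenever the model error is bounded by a growth function. They found their rate estimate pessimistic in experiments. For Gauss–Newton models, they expected the absence of a distance term to speed up progress. This raises two questions. How much can be achieved with the first subproblem? And could momentum, subspace search or another step size rule use it better than Armijo's rule?

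We answer both questions in the worst case. The key is to separate the two sides of the model error:

$$
f(y)-\omega_-(\|y-x\|)\ \le\ f_x(y)\ \le\ f(y)+\omega_+(\|y-x\|).
$$

Overestimation hides descent: a slope $\varepsilon$ may show up as a model improvement of only $\omega_+^*(\varepsilon)$. Underestimation forces short steps: a model improvement $\Delta$ may yield a true decrease of only $\omega_-^*(\Delta)$. A proximal term removes the second loss.

We show that without a proximal term both losses can occur together, and that no affine combination of model minimizers avoids them. On the classes considered, Armijo's rule is therefore optimal for this subproblem. The subproblem itself is polynomially weaker than the proximal one, even for Gauss–Newton models.

## 2 Contributions and Related Work

Models with a two-sided error bound were studied in [8, 21], and without a proximal term in [18]. For composite problems, the proximal subproblem gives complexity $O(\varepsilon^{-2})$ [4, 9]. Contracting the domain of the subproblem is another form of regularization [6].

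For the unregularized subproblem, the model improvement decays like $k^{-1/2}$ for linear models [15], and up to a logarithm for composite models [22]. Vladarean et al. [22] also obtain $O(1/k)$ in the convex case, under assumptions that make the model a minorant. The rate $O(k^{-1/3})$ for quadratic models of convex functions goes back to the work of Dunn and Hughes [10, 13]. Our upper bound is an elementary extension of these arguments.

The main contribution is the lower bounds. We obtain a *lower bound for every pair of convex growth functions*, valid for all affine combination rules. We then *realize the quadratic case by exact Gauss–Newton subproblems*. Existing lower bounds concern linear minimization [14, 16, 26] or access to residuals and Jacobians [25]. To our knowledge, they do not capture the composition of the two losses. Finally, we show that *the classical Gauss–Newton method with Armijo's rule attains the exponent four in fixed dimension*.

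Several tools are borrowed. Revealing one coordinate per call, and hiding the coordinates by a rotation, follow [3, 20]. Penalizing sparse points of a simplex follows [14, 16]. Truncated models appear in [1]. The least squares example prescribes a trajectory and interpolates it, as in [5], using ideas of Whitney [23, 24] and Assouad [2].

## 3 Sequential Model Minimization without a Proximal Term

We consider $\min_{x\in C}f(x)$ in a finite-dimensional Euclidean space $E$.

**Assumption 1.** The set $C$ is non-empty, compact and convex, with diameter at most $1$. The function $f\colon C\to(-\infty,+\infty]$ is lower semi-continuous (lsc). The starting point $x^0\in C$ satisfies $f(x^0)-\min_C f\le R<\infty$.

The bound on the diameter is a normalization.

**Definition (growth function).** A *growth function* is a convex function $\omega\colon\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(t)/t\to0$ as $t\downarrow0$. Its *conjugate* is

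$$
\omega^*(s):=\max_{0\le t\le1}\,\{st-\omega(t)\},\qquad s\ge0 .
$$

Both functions are non-decreasing, and $\omega^*(s)>0$ for $s>0$. We allow $\omega=0$, in which case $\omega^*(s)=s$. Unlike [18], we require convexity.

**Assumption 2 (model assumption).** There are growth functions $\omega_-,\omega_+$ and, for each $x\in E$, a convex lsc function $f_x$ on $C$ such that

$$
f(y)-\omega_-(\|y-x\|)\le f_x(y)\le f(y)+\omega_+(\|y-x\|)\qquad\text{for all }y\in C. \tag{1}
$$

For $x\in\operatorname{dom}f$, the *model improvement* is $\Delta(x):=f(x)-\min_C f_x$. It depends on the model, so it cannot be used to compare different subproblems. For that purpose we use

$$
\chi_r(x):=\sup_{y\in C}\frac{f(x)-f(x+r(y-x))}{r},\qquad r\in(0,1].
$$

We call $x$ *$\varepsilon$-stationary* if $\chi_r(x)<\varepsilon$ for some $r$. For convex $f$, this is equivalent to $f(x)-\min_C f<\varepsilon$. For differentiable $f$, it holds whenever the *Frank–Wolfe gap* $\max_{y\in C}\langle\nabla f(x),x-y\rangle$ is below $\varepsilon$. The notion is deliberately weak, which strengthens the lower bounds. The upper bound controls $\Delta$ itself.

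**Definition (span method).** An *oracle call* at $x$ returns a minimizer of $f_x$ over $C$. A *span method* makes each call at a point of the affine hull of $x^0$ and the previous answers. It outputs a point of $C$ in the affine hull of $x^0$ and all answers.

The coefficients may be random and may use complete knowledge of the instance. Query points may be infeasible. Thus the class contains all line searches and open-loop steps, as well as momentum, away steps and exact minimization over the hull of previous answers. In particular, it contains the method of [18].

> **Algorithm 1 (Model Based Conditional Gradient Method with Line Search [18]).**
> Fix $\rho,\delta\in(0,1)$ and $\tilde\gamma\in(0,1]$. For $k\ge0$:
>
> - Compute $y^k\in\operatorname{argmin}_C f_{x^k}$. Stop if $\Delta(x^k)=0$.
> - Let $\gamma_k$ be the largest $\gamma\in\{\tilde\gamma\delta^j:j\ge0\}$ with $f(x^k+\gamma(y^k-x^k))\le f(x^k)-\rho\gamma\Delta(x^k)$.
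> - Set $x^{k+1}=x^k+\gamma_k(y^k-x^k)$.

### 3.1 Analysis of the Complexity

#### 3.1.1 Upper Bound for the Line Search

Set

$$
\Phi(s):=\frac{\rho\min\{\tilde\gamma,\delta\}}{1-\rho}\;\omega_-^*\big((1-\rho)\,\omega_+^*(s)\big).
$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. For some $k\le R/\Phi(\varepsilon)$, Algorithm 1 reaches $\Delta(x^k)<\omega_+^*(\varepsilon)$, and this iterate is $\varepsilon$-stationary. If $f$ is convex, the number of iterates with $f(x^k)-\min_Cf\ge\varepsilon$ is at most*

$$
\sum_{j\ge0:\ 2^j\varepsilon\le R}\frac{2^{j+1}\varepsilon}{\Phi(2^j\varepsilon)} .
$$

The proof is in Section A.1.

#### 3.1.2 Lower Bound for All Span Methods

**Theorem 2 (arbitrary growth functions).** *Let $\omega_-,\omega_+$ be growth functions and $\varepsilon>0$. Let $\beta\ge0$ satisfy $\omega_+(t)\ge16\beta t^2$ on $[0,1]$. For every integer $N$ with*

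$$
1\le N\le\frac{\varepsilon+\beta}{48\,\omega_-^*\big(2\,\omega_+^*(16\varepsilon)\big)},
$$

*there is an instance of dimension $N+1$ that satisfies Assumptions 1 and 2 with $R=18\varepsilon+\beta$, and on which no span method finds an $\varepsilon$-stationary point with $N$ calls. This holds whichever minimizers the oracle returns. If $\beta=0$, the objective is convex.*

The proof is in Section A.3.

Let $K(\varepsilon,R)$ be the least number of calls with which some span method finds an $\varepsilon$-stationary point on every instance, in every dimension. Taking $\beta=R-18\varepsilon$ in Theorem 2, and $\rho=\delta=\frac12$, $\tilde\gamma=1$ in Proposition 1, gives the following.

**Corollary 3 (optimality of Armijo's rule).** *If $R\ge18\varepsilon$ and $\omega_+(t)\ge16(R-18\varepsilon)t^2$ on $[0,1]$, then*

$$
\left\lfloor\frac{R}{864\,\omega_-^*\big(2\omega_+^*(16\varepsilon)\big)}\right\rfloor\ \le\ K(\varepsilon,R)\ \le\ \frac{2R}{\omega_-^*\big(\tfrac12\omega_+^*(\varepsilon)\big)} .
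$$

Algorithm 1 achieves the upper bound without knowing either growth function.

**Remark.** The condition on $\omega_+$ is void for $R=18\varepsilon$. For larger $R$, it reflects that $\omega_+$ limits the non-convexity of $f$. Indeed, (1) gives $f(\frac{y+y'}2)\le\frac12f(y)+\frac12f(y')+\omega_+(\frac12\|y-y'\|)$.

**Remark (the proximal term).** The regularized function $f_x+\omega_-(\|\cdot-x\|)$ is a model for the pair $(0,\omega_-+\omega_+)$. By Proposition 1, it needs only $O\big(R/(\omega_-+\omega_+)^*(\varepsilon)\big)$ calls. The proximal term thus removes one of the two conjugations.

**Remark (scope).** In higher dimension, Theorem 2 and Theorem 4 below also hold for arbitrary deterministic algorithms that learn about the instance only through oracle calls and a bounded number of values of $f$ (Section A.2). They do not cover methods that also step along gradients or modify the subproblem.

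## 4 Examples of Model Functions

Let $\omega_\pm(t)=t^{p_\pm}$ with $p_\pm>1$, and set $q_\pm=p_\pm/(p_\pm-1)$. For a growth function that vanishes identically, set the corresponding exponent $q_\pm$ to $1$. Suppose $q:=q_-q_+>1$. As $\varepsilon\downarrow0$, Proposition 1 and Theorem 2 give the following complexities for span methods:

- $\Theta(\varepsilon^{1-q})$ for convex objectives and fixed $R$;
- $\Theta(R\varepsilon^{-q})$ for general objectives, if $p_+\le2$ and $18\varepsilon\le R\le\frac1{16}$.

**Example 1 (minorants).** For $\omega_-=t^2$ and $\omega_+=0$, we recover the complexity $\Theta(1/\varepsilon)$ familiar from the convex Conditional Gradient Method.

**Example 2 (majorants).** For $\omega_-=0$ and $\omega_+=t^2$, the complexities are $\Theta(1/\varepsilon)$ in the convex case and $\Theta(R/\varepsilon^2)$ in general. In particular, extrapolation cannot accelerate majorization–minimization over this class. The accelerated scheme of Mairal [17] assumes strongly convex surrogates, and some additional assumption is therefore necessary.

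**Example 3 (two-sided models).** For $\omega_-=\omega_+=t^{1+\nu}$ with $\nu\in(0,1]$, the general complexity is $\Theta\big(R\varepsilon^{-(1+1/\nu)^2}\big)$. With the regularized model, it is $O\big(R\varepsilon^{-(1+1/\nu)}\big)$. Omitting the proximal term squares the exponent.

These statements concern all models with the given error bounds. A particular family of models could be easier. We show next that Gauss–Newton models are not.

## 5 Applications

### 5.1 Non-linear Composite Problems

Let $f=g\circ F$, where $g$ is convex and Lipschitz and $F$ has a Lipschitz Jacobian. All norms are Euclidean. Let $L$ be the product of the two Lipschitz constants. The Gauss–Newton model

$$
f_x(y)=g\big(F(x)+DF(x)(y-x)\big) \tag{2}
$$

satisfies (1) with $\omega_\pm(t)=Lt^2/2$. For $\varepsilon\le L$, Algorithm 1 therefore reaches $\Delta(x^k)<\varepsilon^2/(2L)$ within $O(RL^3/\varepsilon^4)$ iterations.

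**Theorem 4 (exact Gauss–Newton subproblems).** *There is an absolute constant $L_0$ with the following property. Let $0<\varepsilon\le\frac1{64}$, let $0\le\beta\le1$, and let $N$ be an integer with*

$$
1\le N\le 2^{-13}(\varepsilon+\beta)\,\varepsilon^{-4}.
$$

*Then there are a polytope $C$ of dimension $N+1$, a convex polyhedral $2$-Lipschitz function $g$, and a map $F$ with $L_0$-Lipschitz Jacobian such that:*

1. *$f=g\circ F$ satisfies Assumption 1 with $R=3\varepsilon+\beta$. It is quadratic on $C$, and convex if $\beta=0$.*
2. *No span method finds an $\varepsilon$-stationary point with $N$ exact minimizations of (2), whichever minimizers are returned.*

The proof is in Section A.4. For fixed Lipschitz constants and a fixed initial gap, we obtain these dimension-free bounds.

| Subproblem | Convex objective | General objective |
|---|---|---|
| Gauss–Newton, best span method | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-4})$ |
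| Levenberg–Marquardt | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |

Algorithm 1 attains both entries of the first row. The first entry also shows that the $O(1/k)$ rate for the basic method of [22] does not follow from convexity of $f$ alone.

**Remark (Moreau envelope).** The exponent four also holds for the usual stationarity measure of weakly convex optimization [7, 9]. This measure is $2L\|\hat x-x\|$, where $\hat x$ minimizes $f+L\|\cdot-x\|^2$ over $C$. From (1),

$$
\Delta(x)\ge f(x)-f(\hat x)-\tfrac L2\|\hat x-x\|^2\ge\tfrac L2\|\hat x-x\|^2,
$$

so the iterate above has measure less than $2\varepsilon$. The corresponding lower bound is verified at the end of Section A.4.

### 5.2 Non-linear Least Squares

Theorem 4 uses a non-smooth outer function and a growing dimension. For Algorithm 1 itself, neither is needed.

**Theorem 5 (classical Gauss–Newton method).** *Fix $\rho,\delta,\tilde\gamma$. There are a ball $C\subset\mathbb R^7$ of absolute radius and a constant $L_1=L_1(\delta)$ with the following property. Let $\varepsilon^2\in\{\tilde\gamma\delta^j:j\ge0\}$ with $\varepsilon^2\le\frac13$. Then there are $x^0\in C$ and $F\colon C\to\mathbb R^{16}$ such that:*

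1. *$\|F\|$, $\|DF\|$ and the Lipschitz constant of $DF$ are at most $L_1$ on $C$.*
2. *Algorithm 1, applied to $f=\frac12\|F\|^2$ with model (2), has Frank–Wolfe gap at least $\varepsilon$ and $\|\nabla f(x^k)\|\ge\varepsilon$ for all $k\le\varepsilon^{-4}$.*
3. *In these iterations, $DF(x^k)$ has full column rank and $y^k$ is interior to $C$.*

The proof is in Section A.5. The order is sharp. After rescaling $C$, the Frank–Wolfe gap is at most $\chi_r+O(r)$. Inequality (3) below with $r=\varepsilon$, together with Proposition 1, gives a gap of $O(\varepsilon)$ within $O(\varepsilon^{-4})$ iterations.

## 6 Conclusion

The complexity of model minimization without a proximal term is governed by the composition $\omega_-^*\circ\omega_+^*$. On the classes above, Armijo line search attains this complexity, and no affine combination of model minimizers improves its order. For Gauss–Newton models, omitting the proximal term raises the worst-case cost from $O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-4})$ subproblems. These bounds count subproblems rather than their cost, and the hard instances depend on $\varepsilon$. We leave open whether a span method can improve on Algorithm 1 for least squares problems.

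## A Proofs

### A.1 Proof of Proposition 1

Evaluating the upper bound in (1) at $x+r(y-x)$ gives

$$
\Delta(x)\ge r\chi_r(x)-\omega_+(r),\qquad r\in(0,1]. \tag{3}
$$

Choose $r$ as a maximizer in the definition of $\omega_+^*(\varepsilon)$. Then $\Delta(x)<\omega_+^*(\varepsilon)$ implies $\chi_r(x)<\varepsilon$.

Now let $\Delta=\Delta(x^k)>0$ and $s=(1-\rho)\Delta$. The lower bound in (1) and convexity of the model give

$$
f(x^k+\gamma(y^k-x^k))\le f(x^k)-\gamma\Delta+\omega_-(\gamma).
$$

Let $\hat\gamma>0$ be the largest $\gamma\in[0,1]$ with $\omega_-(\gamma)\le\gamma s$. Since $\omega_-(\gamma)/\gamma$ is non-decreasing, every $\gamma\le\hat\gamma$ passes the test. Hence $\gamma_k\ge\min\{\tilde\gamma,\delta\}\hat\gamma$.

Moreover $\omega_-^*(s)\le\hat\gamma s$, because $s\gamma-\omega_-(\gamma)<0$ for $\hat\gamma<\gamma\le1$. Thus every iteration with $\Delta\ge\omega_+^*(\varepsilon)$ decreases $f$ by at least $\rho\gamma_k\Delta\ge\Phi(\varepsilon)$. This proves the first claim.

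If $f$ is convex, an iterate whose gap lies in $[2^j\varepsilon,2^{j+1}\varepsilon)$ is not $2^j\varepsilon$-stationary. Its step therefore decreases $f$ by at least $\Phi(2^j\varepsilon)$. There are at most $2^{j+1}\varepsilon/\Phi(2^j\varepsilon)$ such iterates. ∎

### A.2 The Common Geometry

Let $E=\mathbb R^N\times\mathbb R$, with points $x=(x_1,\dots,x_N,x_h)$. Set $x^0=0$ and

$$
C=\{x:\ 1\ge x_1\ge\dots\ge x_N\ge0,\ \ 0\le x_h\le1\}.
$$

For points, we use the conventions $x_j=1$ for $j\le0$ and $x_j=0$ for $j>N$. Define $\lambda_i(x)=x_i-x_{i+1}$. On $C$, the numbers $\lambda_0,\dots,\lambda_N$ are non-negative and sum to one. For a difference $u$ of two points, we accordingly have $u_0=u_{N+1}=0$.

For $0\le k\le N$, let

$$
E_k=\{x:\ x_j=0\text{ for }j>k,\ \ x_h=0\}.
$$

In both constructions, $f$ depends on the hidden coordinate $x_h$ only through a term $-\varepsilon x_h$. Raising $x_h$ shows that $\chi_r\ge\varepsilon$ on $C\cap E_N$ for every $r$. It therefore suffices to prove the *chain property*

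$$
x\in E_k,\ k<N\quad\Longrightarrow\quad\operatorname{argmin}_C f_x\subset E_{k+1}. \tag{4}
$$

By induction, (4) keeps every span method inside $E_N$ for $N$ calls.

**Arbitrary deterministic algorithms.** Suppose an algorithm makes $N$ oracle calls and at most $Q$ evaluations of $f$, at arbitrary points. The formulas below define $f$ on all of $E$. Choose an orthonormal basis $b_1,\dots,b_{N+1}$ of $E$ with $E_k=\operatorname{span}(b_1,\dots,b_k)$.

We build an isometry $U\colon E\to\mathbb R^{2N+Q+2}$ as the algorithm runs. At the $k$th oracle call, choose $Ub_k$ orthogonal to the earlier columns and to all points queried so far. At the end, choose $Ub_{N+1}$ in the same way, and also orthogonal to the output.

Use the set $UC$, the objective $f\circ U^\top$ and the models $f_{U^\top x}\circ U^\top$. These satisfy the same assumptions. By (4), every answer depends only on columns already chosen. The image of the output under $U^\top$ lies in $E_N$, so the output is not an $\varepsilon$-stationary point.

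### A.3 Proof of Theorem 2

**The instance.** Equip $E$ with the Euclidean norm

$$
\|u\|^2=\frac14\Big(\sum_{i=0}^N(u_i-u_{i+1})^2+\frac1N\sum_{j=1}^Nu_j^2+u_h^2\Big).
$$

Then $\operatorname{diam}(C)^2\le(2+1+1)/4=1$. Put $B=\omega_+^*(16\varepsilon)\le16\varepsilon$ and $w_j(y)=(y_j+y_{j+1})/2$. Define

$$
P(y)=B\lambda_0(y)+\sum_{i=1}^N\omega_-\big(\tfrac12|\lambda_i(y)|\big),\qquad
f(y)=P(y)-\frac1N\sum_{j=0}^N\big(\varepsilon w_j(y)+\beta w_j(y)^2\big)-\varepsilon y_h .
$$

This function is convex if $\beta=0$. On $C$ we have $P\ge0$ and $P(0)=B$, and the middle term varies by at most $\varepsilon+\beta$. Hence $f(0)-\min_Cf\le18\varepsilon+\beta$.

**The models.** Fix $x\in E$. Let $a_j$ be the projection of $w_j(x)$ onto $[0,1]$, and set

$$
Q(y)=\frac\beta N\sum_{j=0}^N(w_j(y)-a_j)^2 .
$$

Then $f+Q$ is convex. For $y\in C$ and $t=\|y-x\|$,

$$
0\le Q(y)\le4\beta\min\{t,1\}^2\le\tfrac14\omega_+(t). \tag{5}
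$$

If $x\notin E_{N-1}$, take $f_x=f+Q$, which satisfies (1).

Otherwise, let $k<N$ be minimal with $x\in E_k$. Let $v\in C\cap E_{k+1}$ have its first $k+1$ coordinates equal to one. Define

$$
m(y)=f(y)+Q(y)-\omega_-\big(\tfrac12\lambda_{k+1}(y)\big),\qquad \tau(y)=\frac1N\sum_{j>k+1}y_j+y_h,
$$

$$
f_x(y)=\max\{m(y),\ m(v)+\varepsilon\tau(y)\}.
$$

The subtraction in $m$ removes one summand of $P$, so $f_x$ is convex. Its minimum over $C$ is $m(v)$, attained at $v$. Every minimizer has $\tau=0$, which gives (4).

Since $\lambda_{k+1}(x)=0$, we have $\frac12\lambda_{k+1}(y)\le t$. This gives the lower bound in (1). By (5), $m\le f+\omega_+(t)$. It remains to prove

$$
m(v)+\varepsilon\tau(y)\le f(y)+\omega_+(t). \tag{6}
$$

**A counting estimate.** Write $w_j=w_j(y)$ and set

$$
e_j=\begin{cases}(\varepsilon+2\beta a_j)(1-w_j)+\beta(w_j-a_j)^2,&0\le j\le k,\\ \varepsilon w_j+\beta w_j^2,&k<j\le N.\end{cases}
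$$

All $e_j$ are non-negative. If $w_j\in[\frac14,\frac34]$, then $e_j\ge(\varepsilon+\beta)/16$. For $j\le k$, this uses $a/2+(\frac14-a)_+^2\ge\frac1{16}$ for $a\ge0$.

The sequence $w_j$ is non-increasing from $w_{-1}=1$ to $w_{N+1}=0$, with steps of at most $\frac12$. Hence the indices with $w_j\in[\frac14,\frac34]$ form an interval $\{p,\dots,q\}$ of some cardinality $n\ge1$.

We have $y_{p-1}>\frac34$ and $y_{q+2}<\frac14$. So the $n+2\le3n$ numbers $\lambda_{p-1}(y),\dots,\lambda_{q+1}(y)$ sum to more than $\frac12$. Using $\omega_-(\lambda/2)\ge B\lambda-\omega_-^*(2B)$ and the bound on $N$, we obtain

$$
P(y)+\frac1N\sum_{j=0}^N e_j\ \ge\ \frac B2-3n\,\omega_-^*(2B)+\frac{n(\varepsilon+\beta)}{16N}\ \ge\ \frac B2 . \tag{7}
$$

**Proof of (6).** Let $A=\frac1N\sum_{j>k}y_j$. We have $w_j(v)=1$ for $j\le k$. For $j>k$, we have $a_j=0$ and $w_j(v)\ge0$. Also $\frac1N\sum_{j>k}w_j\le A$. Expanding the squares gives

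$$
\begin{aligned}
f(y)+2Q(y)-m(v)&=P(y)+Q(y)+\frac1N\sum_{j=0}^N(\varepsilon+2\beta a_j)\big(w_j(v)-w_j\big)-\varepsilon y_h\\
&\ge P(y)+\frac1N\sum_{j=0}^Ne_j-2\varepsilon A-\varepsilon y_h .
\end{aligned}
$$

Put $t_0=\frac12(A^2+y_h^2)^{1/2}$. Since $x\in E_k$, the Cauchy–Schwarz inequality gives $t_0\le\min\{t,1\}$. It also gives $3A+2y_h\le8t_0$. With (7) and $\tau(y)\le A+y_h$, it follows that

$$
m(v)+\varepsilon\tau(y)\le f(y)+2Q(y)+\tfrac12(16\varepsilon t_0-B)\le f(y)+2Q(y)+\tfrac12\omega_+(t_0).
$$

The last step is the definition of $B$. Now (5) yields (6). ∎

### A.4 Proof of Theorem 4

We add a penalty that vanishes identically, but whose linearization blocks the hidden directions at every model minimizer.

**The norm.** Identify $(u_1,\dots,u_N)$ with the step function on $\mathbb R/\mathbb Z$ that takes the value $u_j$ on $(\frac{j-1}N,\frac jN]$. Let

$$
|u|_H^2=\sum_{n\in\mathbb Z}(1+|n|)^{2/3}|\hat u(n)|^2 .
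$$

The Sobolev embedding $H^{1/3}\subset L^4$ on the circle gives $\|u\|_{L^2}\le\|u\|_{L^4}\le c_1|u|_H$, with $c_1$ absolute. A monotone function with values in $[0,1]$ has $|\hat u(0)|\le1$ and $|\hat u(n)|\le1/(\pi|n|)$ for $n\ne0$. So $|\cdot|_H$ is bounded on $C$ by an absolute constant. We use the Euclidean norm

$$
\|u\|^2=c_0\Big(\sum_{i=0}^N(u_i-u_{i+1})^2+|u|_H^2+u_h^2\Big),
$$

where the absolute constant $c_0\in(0,1]$ is chosen so that $\operatorname{diam}C\le1$.

**The instance.** Define

$$
\varphi(t)=\varepsilon t+\beta t_+^2,\qquad
\theta(t)=\begin{cases}2\varepsilon t-\varepsilon^2,&t\le0,\\-(\varepsilon-t)_+^2,&t\ge0,\end{cases}\qquad
\psi(t)=\begin{cases}-1,&t\le0,\\-(1-t^2)^2,&0\le t\le1,\\0,&t\ge1.\end{cases}
$$

Their derivatives are Lipschitz with absolute constants. The function $\theta$ is concave and non-positive, with $\theta'(0)=2\varepsilon$ and $\theta\ge-\varepsilon^2$ on $[0,1]$. The function $\psi$ is non-positive, satisfies $0\le\psi'(t)\le\min\{4t_+,2\}$, and

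$$
\psi(t)+\psi'(t)(1-t)=(1-t)^2(1+t)(3t-1)\ge\tfrac1{32}\qquad\text{for }t\in[\tfrac12,\tfrac34]. \tag{8}
$$

Let $a_0=\varepsilon$, let $a_i=1$ for $i\ge1$, and let $b=(\varepsilon+\beta)/2$. Put $P(x)=\sum_{i=0}^Na_i\lambda_i(x)_+^2$. The map $F$ has the $N+2$ components

$$
\begin{aligned}
F_0(x)&=P(x)-\frac1N\sum_{j=1}^N\varphi(x_j)-\varepsilon x_h,\\
F_j(x)&=b\,\psi(x_j)/\sqrt N\qquad(1\le j\le N),\\
F_h(x)&=-P(x)+\frac1N\sum_{j=1}^N\theta(x_j)+\theta(x_h).
\end{aligned}
$$

The outer function is

$$
g(z)=z_0+\Big(z_h+\frac1{\sqrt N}\sum_{j=1}^N(z_j)_+\Big)_+ .
$$

It is convex, polyhedral and $\sqrt3$-Lipschitz. The gradients of $F_0$ and $F_h$ are Lipschitz with absolute constants. For the other components,

$$
\sum_{j=1}^N\big|(DF_j(x)-DF_j(x'))u\big|^2\le b^2\operatorname{Lip}(\psi')^2\,\|x-x'\|_{L^4}^2\|u\|_{L^4}^2 .
$$

So $DF$ has an absolute Lipschitz constant $L_0$.

Since $F_h\le0$ and $F_j\le0$, we have $f=g\circ F=F_0$. This function is quadratic on $C$ and convex if $\beta=0$. Also $f(0)=\varepsilon$ and $\min_Cf\ge-2\varepsilon-\beta$. This proves claim 1.

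**A multiplier.** We now prove (4). Fix $x\in E_k$ with $k<N$. The model is $f_x=\ell+T_+$, where $\ell$ is the linearization of $F_0$ at $x$, and

$$
T(y)=F_h(x)+DF_h(x)(y-x)+\frac bN\sum_{j=1}^N\big(\psi(x_j)+\psi'(x_j)(y_j-x_j)\big)_+ .
$$

The function $T$ is convex, and $f_x=\max_{0\le\mu\le1}(\ell+\mu T)$.

Let $y$ be any minimizer of $f_x$ over $C$. By the minimax theorem, there is $\mu\in[0,1]$ such that $y$ minimizes $\ell+\mu T$ over $C$, and $\mu=1$ if $T(y)>0$. Up to an additive constant, $\ell+\mu T$ equals

$$
2(1-\mu)\sum_{i=0}^ka_i\lambda_i(x)_+\lambda_i(y)+\frac1N\sum_{j=1}^Nh_j(y_j)+(2\mu-1)\varepsilon y_h, \tag{9}
$$

where

$$
h_j(s)=\big(\mu\theta'(x_j)-\varphi'(x_j)\big)s+\mu b\big(\psi(x_j)+\psi'(x_j)(s-x_j)\big)_+ .
$$

For $j>k$, this reduces to $h_j(s)=(2\mu-1)\varepsilon s$.

**The multiplier exceeds one half.** Suppose $\mu\le\frac12$, and write $t=x_j$.

- If $t<\varepsilon$, the slopes of $h_j$ are at most $(\varepsilon-t_+)-(\varepsilon+2\beta t_+)+2bt_+=-(1+\beta-\varepsilon)t_+\le0$.
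- If $t\ge\varepsilon$, they are at most $-\varepsilon-2\beta t+(\varepsilon/2+\beta t)<0$.

So the all-ones point of $C$ minimizes every term of (9) simultaneously. The minimizer $y$ must then also minimize every term. Consequently,

$$
\sum_ia_i\lambda_i(x)_+\lambda_i(y)=0,\qquad\text{and}\qquad y_j=1\ \text{ whenever }x_j\in[\tfrac12,\tfrac34].
$$

Let $n$ be the number of indices $j$ with $x_j\in[\frac12,\frac34]$. By the first identity, the linearization of $-P$ at $x$ takes the value $P(x)$ at $y$. By concavity, each tangent of $\theta$ is at least $-\varepsilon^2$ on $[0,1]$. Together with (8), this gives

$$
T(y)\ge P(x)+\frac{bn}{32N}-2\varepsilon^2 . \tag{10}
$$

Let $p\ge0$ be the last index with $x_p>\frac34$, and let $q$ be the first index after $p$ with $x_q<\frac12$. Then $q-p\le n+1$ and $\sum_{i=p}^{q-1}\lambda_i(x)>\frac14$. By the Cauchy–Schwarz inequality,

$$
\frac1{16}<P(x)\sum_{i=p}^{q-1}\frac1{a_i}\le P(x)\Big(n+\frac1\varepsilon\Big).
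$$

If $n\le1/(64\varepsilon^2)$, then $P(x)>2\varepsilon^2$, because $1/\varepsilon\le1/(64\varepsilon^2)$. Otherwise $bn/(32N)>2\varepsilon^2$, by the bound on $N$. In either case, (10) gives $T(y)>0$. Hence $\mu=1$, a contradiction.

**The chain property.** We now know that $\mu>\frac12$. Set $y_h$, and all $y_j$ with $j>k+1$, to zero. The resulting point lies in $C$ and has the same values $\lambda_0,\dots,\lambda_k$. It has a strictly smaller value of (9) unless it equals $y$. Thus $y\in E_{k+1}$, which proves (4) and claim 2. ∎

**The Moreau measure.** Let $x\in C\cap E_N$. The problem defining $\hat x$ separates in the hidden coordinate, and $\hat x_h=\min\{1,\varepsilon/(2Lc_0)\}$. Therefore

$$
2L\|\hat x-x\|\ge\min\{2L\sqrt{c_0},\ \varepsilon/\sqrt{c_0}\}.
$$

With $L=2L_0$, this is at least $\varepsilon$ whenever $\varepsilon$ is below an absolute constant.

### A.5 Proof of Theorem 5

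We first construct a long gradient trajectory that stays in a small ball.

**Lemma 6.** *There is an absolute constant $M$ with the following property. For every $\gamma\in(0,\frac13]$, there are a function $V\colon\mathbb R^6\to\mathbb R$ with $M$-Lipschitz gradient, points $\zeta_k$ and unit vectors $u_k$ such that, for all $k\ge0$,*

$$
\zeta_{k+1}=\zeta_k+\gamma u_k,\qquad V(\zeta_k)=-\gamma k,\qquad \nabla V(\zeta_k)=-u_k,\qquad\|\zeta_k\|\le M\sqrt{\gamma k}.
$$

*Proof.* All implied constants in this proof are absolute. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb C^3\cong\mathbb R^6$, and set

$$
\Gamma(t)=\sum_{j\ge0}4^j\big(e^{\mathrm it/16^j}-1\big)\,e_{j\bmod3}.
$$

Termwise estimates give $\|\Gamma'\|\le\frac43$, $\|\Gamma''\|\le2$, and $\|\Gamma(t)\|\le\sum_j\min\{2\cdot4^j,t4^{-j}\}=O(\sqrt t)$ for $t\ge0$.

For $\tau>0$, let $j\ge0$ be minimal with $\tau\le16^j$. Consider component $j\bmod3$ of $\Gamma(t+\tau)-\Gamma(t)$.

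- Term $j$ has modulus at least $0.9\,\tau4^{-j}$.
- The later terms contribute at most $\frac1{63}\tau4^{-j}$.
- The earlier terms, if any, contribute at most $\frac2{63}4^j\le\frac{32}{63}\tau4^{-j}$.

Therefore

$$
\|\Gamma(t+\tau)-\Gamma(t)\|\ge\tfrac13\tau4^{-j}\ge\min\{\tau/3,\ \sqrt\tau/12\}. \tag{11}
$$

Let $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ at which $\Gamma$ has distance $\gamma$ from $\Gamma(t_k)$. The bound on $\Gamma'$, and the first inequality of (11) with $\tau=3\gamma\le1$, give $\frac34\gamma\le t_{k+1}-t_k\le3\gamma$.

Put $\zeta_k=\Gamma(t_k)$ and $u_k=(\zeta_{k+1}-\zeta_k)/\gamma$. Then $\|\zeta_k\|=O(\sqrt{\gamma k})$. The vector $u_k$ is the normalized mean of $\Gamma'$ over $[t_k,t_{k+1}]$, and this mean has norm at least $\frac13$. Hence $\|u_{k+1}-u_k\|=O(\gamma)$.

For $k\ne l$, set $s=\gamma|l-k|$. Writing $\zeta_l-\zeta_k$ as a sum of steps gives

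$$
\|u_l-u_k\|=O(\min\{s,1\}),\qquad \big|-\gamma(l-k)+\langle u_k,\zeta_l-\zeta_k\rangle\big|=O(\min\{s^2,s\}).
$$

By (11), these quantities are $O(\|\zeta_l-\zeta_k\|)$ and $O(\|\zeta_l-\zeta_k\|^2)$, respectively.

We apply the Whitney–Glaeser extension theorem [12, 23] (see also [11]). It states that values $v_k$ and gradients $g_k$ on a closed set $\{\zeta_k\}\subset\mathbb R^6$ with

$$
\|g_l-g_k\|\le A\|\zeta_l-\zeta_k\|,\qquad |v_l-v_k-\langle g_k,\zeta_l-\zeta_k\rangle|\le A\|\zeta_l-\zeta_k\|^2
$$

extend to a function with $O(A)$-Lipschitz gradient. Taking $v_k=-\gamma k$ and $g_k=-u_k$ gives $V$. ∎

**The instance.** Let $\gamma=\varepsilon^2$ and $K=(1+M)/(1-\delta)^2$. Let $C$ be the ball of radius $M+5$ about the origin of $\mathbb R^6\times\mathbb R$. Define

$$
w(z,\sigma)=\gamma V(z/\varepsilon)+\tfrac14\sigma^2+K(|\sigma|-\gamma)_+^2 .
$$

The Lipschitz constant of $\nabla w$ is bounded in terms of $\delta$ alone. Since $w(0)=0$ and $\|\nabla w(0)\|\le1$, the same holds for $|w|$ and $\|\nabla w\|$ on $C$. Choose $K_0=K_0(\delta)$ with $w+K_0\ge2$ on $C$.

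For $t\ge2-K_0$, define a plane curve $S(t)=r(t)e^{\mathrm i\phi(t)}$ by $r=\sqrt{2(t+K_0)}$ and $\phi'=\sqrt{1-r^{-2}}/r$. Then $|S'|=1$, the derivative $S''$ is bounded, and $\frac12|S(t)|^2=t+K_0$. With $\alpha=\sqrt{1-2\gamma}$, set

$$
F(z,\sigma)=\Big(S(w(z,\sigma)),\ \alpha e^{\mathrm iz_1},\dots,\alpha e^{\mathrm iz_6},\ \tfrac12\alpha\varepsilon e^{\mathrm i\sigma}\Big)\in\mathbb C^8\cong\mathbb R^{16}.
$$

This map satisfies claim 1. Moreover, $f=w+\text{const}$ and

$$
DF^\top DF=\nabla w\nabla w^\top+(1-2\gamma)\operatorname{diag}(I_6,\gamma/4)\succ0 .
$$

**The trajectory.** We claim that $x^k=(\varepsilon\zeta_k,(-1)^k\gamma)$ for all $k\le\gamma^{-2}$, where the case $k=0$ defines $x^0$. At this point,

$$
\nabla f(x^k)=\big(-\varepsilon u_k,\ (-1)^k\gamma/2\big).
$$

The vector $d=(\varepsilon u_k,-2(-1)^k)$ satisfies $\langle\nabla f(x^k),d\rangle=-2\gamma$ and $DF^\top DF\,d=-\nabla f(x^k)$. Since $\|x^k\|\le M+1$ and $\|d\|\le3$, the point $x^k+d$ is interior to $C$. It is therefore the unique model minimizer $y^k$, and $\Delta(x^k)=\gamma$.

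The step size $\gamma$ leads to the claimed next iterate. It decreases $f$ by $\gamma^2=\gamma\Delta(x^k)$, so it passes the test. Every earlier trial step $t$ lies in $[\gamma/\delta,1]$ and satisfies

$$
f(x^k+td)-f(x^k)\ge-t\gamma-\tfrac M2t^2\gamma+4K(t-\gamma)^2\ge t\gamma\Big(4K(1-\delta)^2-1-\tfrac M2\Big)>0 .
$$

These trials are rejected. Hence $\gamma_k=\gamma$, and the claim follows by induction.

Finally, $\|\nabla f(x^k)\|\ge\varepsilon$, and $C$ contains the unit ball about $x^k$. So the Frank–Wolfe gap is at least $\varepsilon$ for all $k\le\gamma^{-2}=\varepsilon^{-4}$. ∎
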